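# On the Recursive Nature of Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden Markov model (HMM) with $n$ states yields a predictive memory with $n$ states, but that memory is drawn afresh from the whole past after every observation. The $\varepsilon$-machine can be updated from its own state and the new symbol, but it may have a continuum of states. We ask how large an exactly predictive memory must be if it is to be updated in this way, with randomized updates allowed. We show that finite entropy suffices for every finite HMM. If the transition probabilities are bounded below by a small $\delta$, the entropy required in the worst case is of order $n\ln(1/\delta)$. Finitely many states suffice only if the causal state distribution is purely atomic. For some three-dimensional observable operator models, even countably many states do not suffice.

*Keywords:* hidden Markov models, predictive memories, $\varepsilon$-machines, filtering, Hilbert metric

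## 1 Introduction

### 1.1 Predictive memories and their update

[Löhr and Ay, 2008] call a stochastic map from pasts to memory states *predictive* if a generator, started in the memory state, reproduces the conditional distribution of the future. Such a memory need not be a sufficient statistic. In their Example 3.6 it has two states, while the $\varepsilon$-machine has uncountably many.

One feature of the $\varepsilon$-machine is missing from this comparison. Its next state can be computed from its present state and the next observation, so the past can be discarded. The two-state memory is sampled from the posterior distribution of the hidden state. To draw the next sample, the observer keeps that posterior, which in this example is the causal state itself.

Does the saving survive if the memory state is all that the observer keeps? We call a memory with this property *recursive*, and write $C_{\mathrm{rec}}$ for the infimum of the entropies of recursive predictive memories. We work with stationary processes and infinite histories, and allow no prediction error. The answer has four parts.

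1. Every finite HMM has $C_{\mathrm{rec}}<\infty$. No positivity, mixing or filter stability is assumed (Theorem 3.2).
2. For $n$ hidden states and transition probabilities at least $\delta$, we have $C_{\mathrm{rec}}\le n(9\ln(1/\delta)+14)$, whatever the alphabet (Theorem 3.3). For small $\delta$ this is optimal up to an absolute factor (Theorem 4.1). Without recursion, entropy $\ln n$ suffices.
3. A recursive predictive memory with finitely many states forces the causal state distribution to be purely atomic (Theorem 4.2). The example of Löhr and Ay therefore needs infinitely many states, but only finite entropy.
4. The first result does not extend from HMMs to finite-dimensional observable operator models (Example 4.4).

### 1.2 The main idea

A randomized update acts linearly on the distribution of the memory state, whereas Bayes' rule involves a normalization. In special cases the normalization is harmless.

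**Example 1.1.** Take hidden states $1$ and $2$. Each emits $0$ with probability $\frac12$, after which state $1$ moves to a uniformly chosen state and state $2$ stays. Otherwise, state $s$ emits $s$ and moves to $1$. After exactly $j$ trailing zeros the posterior is $(2^{-j},1-2^{-j})$, so there are infinitely many causal states. A private copy of the hidden state, moved by the same rules in response to the observed symbols, is a recursive predictive memory with two states. ◊

In general we store an approximation of the posterior $b$ whose *precision is random*. Suppose that $z^0,z^1,\dots$ converge to $b$, and let $K$ be independent of them with $\mathbb P(K=k)=p_k>0$ for $k\geq1$. Then

$$\gamma=z^0+\frac{z^K-z^{K-1}}{p_K}\tag{1}$$

has mean $b$. If the relative errors are small compared with $p_k$, then $\gamma$ is a probability vector. A hidden state drawn from $\gamma$ is then an exact sample from $b$.

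Precision that has been discarded cannot be recovered by looking back. It can, however, be regained by waiting, provided that Bayes' rule contracts errors. We let $K$ rise by one when a contraction occurs, and occasionally fall to its lowest value. This preserves a geometric distribution of $K$.

The main difficulty is that a general HMM need not contract at all. We show that it always does on suitable linear subspaces which carry the stationary posterior (Lemma 3.1).

### 1.3 Related models: Generators, quantized filters, and random look-back

The entropy of generators is studied in [Löhr, 2012] and [Ruebeck et al., 2018], without the requirement that the state be maintained from observations.

For deterministic memories, the cost typically diverges as the error tends to zero. [Jurgens and Crutchfield, 2021] describe the divergence of the entropy by a dimension. The closest work is [Feng and Meng, 2026]. For positive HMMs, they construct deterministic recursive memories with error $\epsilon$ and $O(\log(1/\epsilon))$ bits, and show that this order is necessary for nondegenerate two-state models. Our bounds hold at error zero, and the first covers all finite HMMs. They measure size by entropy rather than by the number of states, a change that Theorem 4.2 shows to be necessary.

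Several tools are borrowed. Conditional probabilities are represented by a look-back of random length in [Kalikow, 1990] and [Comets et al., 2002], under continuity assumptions. Formula (1) is the debiasing device of [McLeish, 2011] and [Rhee and Glynn, 2015]; its sign problem is discussed in [Jacob and Thiery, 2015]. The Hilbert metric is standard in filtering [Atar and Zeitouni, 1997], and Feng and Meng use it to control rounding. Our entropy lower bound uses a variant of the coin problem bound of [Braverman et al., 2020], which we prove in the appendix.

Lemma 3.1 is related to the subrectangularity condition of [Kaijser, 1975] and the rank one condition of [Kochman and Reeds, 2006]. The latter is equivalent to unique ergodicity of the filter [Chigansky and van Handel, 2010]. Both conditions can fail for irreducible aperiodic models, whereas the lemma holds without hypotheses.

## 2 Recursive models of stochastic processes

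### 2.1 The prediction setting

Let $X_{\mathbb Z}$ be stationary with finite alphabet $\mathsf D$. For a measure $Q$ on $\mathsf D^{\mathbb N}$ and a word $w$, write $Q(w)$ for the mass of the corresponding cylinder. If $Q(w)>0$, put $Q^w(v)=Q(wv)/Q(w)$. The *causal state* at time $t$ is

$$\mathfrak c_t=\mathbb P(X_{>t}\in\cdot\mid X_{\le t}).$$

Let $\mathsf M$ be countable. A *memory* is a Markov kernel $\mathsf{mem}$ from pasts to $\mathsf M$, and $M$ denotes a state drawn from $\mathsf{mem}(X_{\le0})$. A *generator* is a kernel $\mathsf{gen}\colon\mathsf M\to\mathcal P(\mathsf D\times\mathsf M)$. We write $G(m)$ for the law of its output when started in $m$. Distributions are row vectors, so that $\mu G=\sum_m\mu(m)G(m)$.

**Definition 2.1 (recursive predictive memory).** A memory is *predictive* if, for some generator,

$$\mathsf{mem}(X_{\le0})\,G=\mathfrak c_0\qquad\text{a.s.}$$

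It is *recursive* if there are stochastic matrices $U_x$ on $\mathsf M$, $x\in\mathsf D$, with

$$\mathsf{mem}(X_{\le1})=\mathsf{mem}(X_{\le0})\,U_{X_1}\qquad\text{a.s.}$$

We let $C_{\mathrm{rec}}$ be the infimum of $H(M)$ over memories with both properties, with $\inf\emptyset=\infty$.

The first property is Definition A.3 of [Löhr and Ay, 2008]. For $w=x_1\cdots x_k$, write $U_w=U_{x_1}\cdots U_{x_k}$. The two properties imply

$$\mathsf{mem}(X_{\le0})\,U_wG=\mathfrak c_0^{\,w}\qquad\text{a.s. on }\{\mathfrak c_0(w)>0\}.\tag{2}$$

Indeed, stationarity gives the identity on $\{X_{[1,k]}=w\}$, and both sides are functions of $X_{\le 0}$.

### 2.2 Hidden Markov models and the Hilbert metric

A *finite HMM* consists of a set $\mathsf S$ of $n$ states, nonnegative matrices $T_x$ whose sum is stochastic, and an invariant distribution of that sum. It defines a stationary process $(S_t,X_t)$ in which state $s$ emits $x$ and moves to $s'$ with probability $T_x(s,s')$. The *filter* $b_t=\mathbb P(S_t\in\cdot\mid X_{\le t})$ satisfies

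$$\mathfrak c_t(w)=b_tT_w\mathbf 1,\qquad b_{t+1}=\varphi_{X_{t+1}}(b_t),\qquad\text{where }\varphi_w(b)=\frac{bT_w}{bT_w\mathbf 1}.$$

To prove that a memory is predictive, it suffices to find probability vectors $\gamma(m)$ on $\mathsf S$ with

$$\mathbb E[\gamma(M)\mid X_{\le0}]=b_0.\tag{3}$$

One then adjoins $\mathsf S$ to $\mathsf M$, sets $\mathsf{gen}(m;x,s')=(\gamma(m)T_x)(s')$, and uses the HMM as the generator on $\mathsf S$. The memory never visits the added states. Updates that almost surely do not occur can be defined arbitrarily.

For nonzero nonnegative vectors with the same support $A$, the *Hilbert distance* is

$$d(b,b')=\max_{s,s'\in A}\ln\frac{b(s)\,b'(s')}{b'(s)\,b(s')}.$$

For probability vectors, $d(b,b')\le\rho$ implies $e^{-\rho}b'\le b\le e^\rho b'$ coordinatewise. Nonnegative matrices do not increase $d$.

We use the following theorem of [Birkhoff, 1957]. Let $C$ be the intersection of a linear subspace with $\mathbb R_+^{\mathsf S}$. If a linear map sends $C$ into itself, and any two nonzero vectors in the image of $C$ have equal support and distance at most $\Delta$, then the map contracts $d$ on $C$ by the factor $\tanh(\Delta/4)$.

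## 3 How much memory does exact updating need?

### 3.1 Finite entropy for every hidden Markov model

Let $A_t=\operatorname{supp}b_t$. For a nonnegative vector $b$ with support $A$, the support of $bT_w$ depends only on $A$ and $w$. We denote it by $A\cdot w$.

Fix $A$ with $\mathbb P(A_0=A)>0$. Let $V_A$ be the smallest linear subspace that contains $b_0$ almost surely on $\{A_0=A\}$, and put $C_A=V_A\cap\mathbb R_+^{\mathsf S}$.

If $A\cdot w\neq\emptyset$, then $w$ has positive conditional probability everywhere on $\{A_0=A\}$. This has two consequences. First, by Poincaré recurrence there is a nonempty word $w'$ with $A\cdot ww'=A$. Second, $A\cdot w=A$ implies $C_AT_w\subseteq C_A$.

**Lemma 3.1 (contracting word).** *There is a nonempty word $u$ with $A\cdot u=A$ such that the nonzero vectors of $C_AT_u$ have support $A$ and form a set of finite Hilbert diameter.*

*Proof.* We first show:

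$$\text{for each nonzero }c\in C_A\text{ there is a word }w\text{ with }\operatorname{supp}(cT_w)=A\cdot w\ne\emptyset.\tag{4}$$

For a word $w$ of length $k$ and positive probability, let $\pi_w=\mathbb P(S_k\in\cdot\mid X_{[1,k]}=w)$. Summing over these words, define the seminorm

$$\nu_k(c)=\sum_{w}\big\|cT_w-(cT_w\mathbf 1)\,\pi_w\big\|_1 .$$

By stationarity and martingale convergence,

$$\mathbb E\,\nu_k(b_0)=\mathbb E\,\|b_k-\pi_{X_{[1,k]}}\|_1\longrightarrow0 .$$

Pass to a subsequence along which $\nu_k(b_0)\to0$ almost surely. The vectors $c$ with $\nu_k(c)\to0$ along this subsequence form a linear subspace, which therefore contains $V_A$.

Suppose that (4) fails for $c$. For each $w$ with $A\cdot w\neq\emptyset$, choose $s_w\in A\cdot w$ with $(cT_w)(s_w)=0$. Scale $c$ so that $\Lambda=\{A_0=A,\ b_0\ge c\}$ has positive probability. With $w=X_{[1,k]}$, put

$$D_k=1_\Lambda\,\frac{cT_w\mathbf 1}{b_0T_w\mathbf 1}.$$

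Then $0\le D_k\le1$, and $\mathbb ED_k=\mathbb P(\Lambda)\,c\mathbf 1=:a>0$ for every $k$. The choice of $s_w$ gives $\mathbb E[D_k\,\pi_w(s_w)]\le\nu_k(c)$. Hence, along the subsequence,

$$\mathbb E[D_k\,b_k(s_w)]\le\nu_k(c)+\mathbb E\,\nu_k(b_0)\longrightarrow0 .$$

On $\Lambda$, however, $b_k(s_w)$ is at least the smallest positive entry $m_k$ of $b_k$. The law of $m_k$ does not depend on $k$. Choosing $\eta>0$ with $\mathbb P(m_0<\eta)\le a/2$, we get $\mathbb E[D_k\,b_k(s_w)]\ge\eta a/2$. This contradiction proves (4).

The cone $C_A$ is polyhedral, with generators $c_1,\dots,c_r$. Start with any nonempty $u$ satisfying $A\cdot u=A$, and treat the generators in turn. If $c_iT_u\ne0$, apply (4) to $c_iT_u$. Append the resulting word to $u$, followed by a word leading back to $A$.

Now $c_iT_u$ is zero or has support $A$, and later extensions preserve this. At the end, $C_AT_u$ is generated by finitely many vectors with support $A$, so its diameter is finite. □

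The restriction to $V_A$ is essential. If all $T_x$ are multiples of permutation matrices, no word contracts the whole orthant.

**Theorem 3.2 (finite entropy).** *The output process of every finite HMM has a recursive predictive memory with $H(M)<\infty$.*

*Proof.* The process is a finite mixture of distinct ergodic processes, each generated by a finite HMM. The past determines the component almost surely. Taking the disjoint union of memories for the components, we may assume that $X_{\mathbb Z}$ is ergodic.

*1. Windows.* Take $A$ and $u$ from Lemma 3.1, and let $\ell=|u|$. Call a time $t$ *marked* if $A_{t-\ell}=A$ and $X_{[t-\ell+1,t]}=u$. This event has positive probability. By ergodicity, there are almost surely infinitely many marked times $0\ge\tau_1>\tau_2>\cdots$.

Let $Y_t$ consist of $X_t$, $A_t$ and the indicator that $t$ is marked. Define

$$W_k=Y_{[\tau_k,0]},\qquad\beta_k=\mathbb E[b_0\mid W_k].$$

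The window $W_k$ is a word over a finite alphabet. It determines $k$ and all shorter windows.

The blocks $(S_j,X_j,A_j)_{t-\ell\le j\le t}$ form a stationary finite Markov chain, whose state determines whether $t$ is marked. Its time reversal is a finite Markov chain that almost surely visits marked states infinitely often. The mean time to the next visit is therefore bounded uniformly over its states. This gives

$$\mathbb E|W_k|=O(k).\tag{5}$$

*2. Relative precision.* We have $b_0=\varphi_w(b_{\tau_k})$, where $w=X_{[\tau_k+1,0]}$ and $b_{\tau_k}\in C_A$ has support $A$. The word $w$ contains at least $\lfloor(k-1)/\ell\rfloor$ disjoint occurrences of $u$ that begin with support $A$.

The first occurrence maps the possible filters into a set of bounded diameter. Each further occurrence contracts this set by a fixed factor, by Birkhoff's theorem. The other symbols do not expand it. Thus, for some $\theta\in(0,1)$ and all $k>\ell$, the possible values of $b_0$ given $W_k$ have Hilbert diameter $O(\theta^k)$, uniformly in $W_k$. Consequently, there is a constant $C$ such that almost surely

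$$\beta_k\to b_0,\qquad\beta_k\ge(1-C\theta^k)\,\beta_{k-1}\quad(k\ge\ell+2).\tag{6}$$

*3. Prediction.* Choose $k_0\ge\ell+2$ with $(1-\theta)\theta^{-k_0}\ge C$. For $k\ge k_0$, put

$$p_k=(1-\theta)\theta^{k-k_0},\qquad q_k=\sum_{j=k_0}^kp_j,\qquad\gamma(W_k)=\frac{q_k\beta_k-q_{k-1}\beta_{k-1}}{p_k},$$

where $q_{k_0-1}=0$. The entries of $\gamma(W_k)$ sum to one. They are nonnegative, because (6) and $p_k\ge C\theta^k$ give

$$q_k\beta_k\ge(q_k-C\theta^k)\beta_{k-1}\ge q_{k-1}\beta_{k-1}.$$

Let $K$ have law $(p_k)$, independently of the process, and set $M=W_K$. The sum $\sum_kp_k\gamma(W_k)$ telescopes to $b_0$, so (3) holds.

*4. Update.* The window has length greater than $\ell$. Together with the new symbol, it therefore determines $Y_1$. Append $Y_1$ to it. If time $1$ is not marked, the result is the new window with index $K$, and we keep it.

If time $1$ is marked, the result is the new window with index $K+1$. Keep it with probability $\theta$, and otherwise shorten it to index $k_0$. This step preserves the law $(p_k)$. In both cases the new index has law $(p_k)$ given the observations, so the memory is recursive.

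*5. Entropy.* By (5), $M$ is a word of finite mean length over a finite alphabet. Hence $H(M)<\infty$. □

### 3.2 An explicit bound

The windows above are long when the filter forgets slowly. Storing rounded filters is much cheaper.

For $0<\delta\le\frac12$, call an HMM *$\delta$-positive* if

$$T_x(s,s')\ge\delta\,T_x(s,s'')\qquad\text{for all }x,s,s',s''.$$

This includes all models $T_x(s,s')=e_s(x)P(s,s')$ with $P(s,s')\ge\delta$ and arbitrary emission probabilities $e_s$.

**Theorem 3.3 (random precision).** *Every $\delta$-positive HMM with $n$ states satisfies*

$$C_{\mathrm{rec}}\le n\big(9\ln(1/\delta)+14\big).$$

*Proof.* Discard symbols with $T_x=0$. The maps $\varphi_x$ take values in

$$B=\{b\in\mathcal P(\mathsf S):b(s)\ge\delta b(s')\text{ for all }s,s'\}.$$

This set has diameter at most $2\ln(1/\delta)$. By Birkhoff's theorem, the maps contract by the factor $(1-\delta)/(1+\delta)\le1-\delta$.

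*1. Rounding.* Put $\theta=1-\delta/2$ and $\rho_k=\delta\theta^k/8$. Fix a state $s_*$ and use the $n-1$ coordinates $\ln(b(s)/b(s_*))$ on $B$. Divide them into cubes of side $\delta\rho_k/4$, and choose one point of $B$ from each cube that meets it. We obtain sets $\mathsf Z_k\subseteq B$ and maps $R_k\colon B\to\mathsf Z_k$ with

$$d(b,R_kb)\le\frac{\delta\rho_k}2,\qquad|\mathsf Z_k|\le\Big(1+\frac{64\ln(1/\delta)}{\delta^2\theta^k}\Big)^{n-1}\le\big(25\,\delta^{-3}\theta^{-k}\big)^{n-1}.\tag{7}$$

We use the rounded filters

$$z^0_t=R_0\varphi_{X_t}(z^0_{t-1}),\qquad z^k_t=R_k\varphi_{X_t}(z^{k-1}_{t-1})\quad(k\ge1).\tag{8}$$

The first recursion has a stationary solution, constructed as follows. Let $E_t\subseteq\mathsf Z_0$ be the nonempty set of states reachable at time $t$ from arbitrarily early starting times. The map $R_0\varphi_{X_t}$ sends $E_{t-1}$ onto $E_t$. Since $|E_t|$ is stationary and nonincreasing, these maps are almost surely bijections. Choose $z^0_0$ uniformly in $E_0$ and extend it to all times by the bijections.

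Summing the contracted rounding errors gives $d(z^0_t,b_t)\le\rho_0$. By induction on $k$,

$$d(z^k_t,b_t)\le(1-\delta)\rho_{k-1}+\delta\rho_k/2\le\rho_k .$$

*2. Update.* Let $K$ be independent of all this, with $p_k=(1-\theta)\theta^{k-1}$ for $k\ge1$. Set

$$M=(K,\,z^0_0,\,z^{K-1}_0,\,z^K_0).$$

On reading a symbol, replace $K$ by $K+1$ with probability $\theta$, and by $1$ otherwise. This preserves the law of $K$. In either case, (8) computes the new triple from the old triple and the symbol. So the memory is recursive.

*3. Prediction.* Dropping the time index, we have $z^k\ge(1-2\rho_{k-1})z^{k-1}$ and $z^{k-1}\le e^{2\rho_0}z^0\le2z^0$. Therefore

$$z^k-z^{k-1}\ge-4\rho_{k-1}z^0=-p_kz^0 .$$

Thus (1) defines a probability vector $\gamma(M)$, and telescoping gives (3).

*4. Entropy.* Since $\mathbb EK=2/\delta$, we have $H(K)\le\ln(2e/\delta)$ and $\mathbb EK\,\ln(1/\theta)\le\frac43$. By (7),

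$$H(M)\le\ln\frac{2e}\delta+3(n-1)\Big(3\ln\frac1\delta+\ln25+\frac43\Big)\le n\Big(9\ln\frac1\delta+14\Big).\qquad\square$$

## 4 What cannot be saved?

### 4.1 The price of recursion

**Theorem 4.1 (matching lower bound).** *There are absolute constants $c,\delta_0>0$ with the following property. For $n\ge6$ and $\delta\le\min(\delta_0,n^{-4})$, some $\delta$-positive HMM with at most $n$ states has*

$$C_{\mathrm{rec}}\ge c\,n\ln(1/\delta).$$

The model forces the observer to follow about $n/2$ sums of weak evidence at once, since any one of them may be asked for.

*Proof.* We may assume $n=2r+2$ with $r\ge2$. Let $N=2^J$ be the largest power of two not exceeding $\delta^{-1/8}$, and put $\sigma=N^{-1/2}$. All constants below are absolute, and $\delta_0$ is sufficiently small.

*1. The model.* The hidden states are the pairs $(i,e)$, with $1\le i\le r$ and $e\in\{+,-\}$, and two answer states $a_+,a_-$.

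- With probability $1/N$, state $(i,e)$ emits a query symbol $q_i$ and moves to $a_e$.
- Otherwise it stays, and emits a vector in $\{\pm1\}^r$ with independent coordinates. Coordinate $i$ has mean $e\sigma$, and the others have mean zero.
- State $a_e$ emits the answer symbol $e$ and moves to a uniformly chosen pair.

At the end of each step, with probability $n\delta$, a *fault* replaces the new state by a uniformly chosen state. This makes the model $\delta$-positive. After an answer symbol, the filter does not depend on the earlier past.

*2. The predictions.* Suppose that $X_0$ is an answer symbol and is followed by $z\,q_i$, where $z=z_1\cdots z_N$ is a word of vectors. Let $g_i(z)$ be the conditional probability that the next symbol is $+$, minus the probability that it is $-$. Let $h_i(z)$ be the conditional probability of a fault in steps $0,\dots,N+1$. Bayes' rule in the absence of faults gives

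$$\Big|g_i(z)-\tanh\Big(\operatorname{artanh}(\sigma)\sum_{t=1}^Nz_{t,i}\Big)\Big|\le2h_i(z).\tag{9}$$

Let $Q_{i,e}$ be the law of $N$ independent vectors emitted from $(i,e)$. After an answer symbol, the word $z\,q_i$ has probability at least

$$(1-n\delta)^{N+1}\,\frac1{2r}\Big(1-\frac1N\Big)^N\frac1N\,Q_{i,+}(z)\ \ge\ \frac{c_1}{nN}\,Q_{i,+}(z).$$

The probability of a fault in these steps is at most $(N+2)n\delta$. Hence

$$\mathbb E_{Q_{i,+}}h_i=O(n^2N^2\delta)=O(\delta^{1/4}).$$

For $j\ne i$ we have

$$\sum_z\frac{Q_{j,e}(z)^2}{Q_{i,+}(z)}=\Big(\frac{1+\sigma^2}{1-\sigma^2}\Big)^N=O(1),$$

so the Cauchy–Schwarz inequality gives $\mathbb E_{Q_{j,e}}h_i=O(\delta^{1/8})$.

Under $Q_{j,e}$, the sum $\Sigma=\sum_{t\le N}z_{t,i}$ consists of fair signs. Since $\operatorname{artanh}\sigma\ge N^{-1/2}$, the central limit theorem shows that $\mathbb E[\Sigma\tanh(\operatorname{artanh}(\sigma)\Sigma)]$ is at least a constant times $\sqrt N$. By symmetry, the first $N/2$ signs contribute half of this. The error in (9) changes their contribution by $O(\sqrt N\delta^{1/16})$. Thus

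$$\mathbb E_{Q_{j,e}}\Big[g_i(z)\sum_{t\le N/2}z_{t,i}\Big]\ge c_2\sqrt N\qquad(i\ne j).\tag{10}$$

*3. The memory.* Take a recursive predictive memory with finite entropy. For $1\le t\le N$, let $E_{t,j,e}$ be the event that $X_{-t}$ is an answer symbol, $S_{-t}=(j,e)$, the next $t$ symbols are vectors, and no fault occurs in steps $-t,\dots,0$.

These events are disjoint. The stationary probability $p$ of an answer state satisfies $p\ge(1-p)/(2N)$, so each event has probability at least $c_3/(rN)$.

Fix $(j,e)$. Draw $M_0$ from the law of the memory given that $X_0$ is an answer symbol. Update it with an independent word $z\sim Q_{j,e}$ to obtain $M_1,\dots,M_N$. Then $M_t$ has the law of $M$ given $E_{t,j,e}$.

Let $f_i(m)\in[-1,1]$ be the difference between the probabilities of the first symbols $+$ and $-$ under $(U_{q_i}G)(m)$. By (2), $\mathbb E[f_i(M_N)\mid z]=g_i(z)$. Regard coordinate $j$ of the input as part of the randomness of the update. By (10), Lemma A.1 applies to the other $r-1$ coordinates and gives

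$$\sum_{t=1}^NH(M\mid E_{t,j,e})\ge\tfrac14c_2^2\,(r-1)N(J-1).$$

By concavity of entropy,

$$H(M)\ge\sum_{t,j,e}\mathbb P(E_{t,j,e})\,H(M\mid E_{t,j,e})\ge\tfrac12c_2^2c_3\,(r-1)(J-1).$$

The right side is at least a constant times $n\ln(1/\delta)$. □

### 4.2 Finite entropy versus finitely many states

Example 1.1 shows that a finite recursive memory can replace a countably infinite $\varepsilon$-machine. It can never replace a continuous one.

**Theorem 4.2 (finite memories force atoms).** *If a stationary process has a recursive predictive memory that takes finitely many values, then the law of $\mathfrak c_0$ is purely atomic.*

*Proof.* Let $\mathsf M_0$ be the set of these values, and let $V$ be the span of $G(m)$, $m\in\mathsf M_0$. Let $B$ be the set of probability measures $Q\in V$ for which some $\mu_Q\in\mathcal P(\mathsf M_0)$ satisfies

$$Q^w=\mu_QU_wG\qquad\text{whenever }Q(w)>0.\tag{11}$$

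This set is closed, and it contains $\mathfrak c_0$ almost surely by (2).

Suppose that the law of $\mathfrak c_0$ has a nonzero continuous part $\lambda$. If $\mathfrak c_t$ is an atom, then so is $\mathfrak c_{t+1}$, almost surely. By stationarity, the converse also holds.

*1. A minimal variety.* Consider the Zariski closed subsets of $\{Q\in V:Q(\mathsf D^{\mathbb N})=1\}$ with positive $\lambda$-measure. Among those whose span has least dimension, choose a minimal one $Z$. Its proper closed subsets are $\lambda$-null. Hence $Z$ is irreducible and $Z\cap B$ is dense in it. Since $Z$ is infinite, $W=\operatorname{span}Z$ has dimension at least two.

On $W$, define the linear form $\ell_w(Q)=Q(w)$ and the linear map $(L_wQ)(v)=Q(wv)$. Suppose that $\ell_w\ne0$. Then $\ell_w>0$ holds $\lambda$-almost everywhere on $Z$. So with positive probability, $\mathfrak c_{|w|}$ is not an atom and lies in $L_wW$. By minimality of the dimension, $L_w$ is injective on $W$.

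*2. There are finitely many likelihood forms up to scalars.* If $\ell_w\neq0$, injectivity gives a finite linear combination $\psi$ of cylinder evaluations such that $\psi(L_wQ)$ is the total mass of $Q$ for all $Q\in W$. Then $1/\ell_w(Q)=\psi(Q^w)$ on $Z\cap B\cap\{\ell_w>0\}$. By (11), this is a linear combination of the functions $Q\mapsto\mu_Q(m)$, $m\in\mathsf M_0$.

The rational functions $1/\ell_w$ on $Z$ therefore span a finite-dimensional space. Let $1/\ell_{w_1},\dots,1/\ell_{w_r}$ be a basis. Clearing denominators, we find for every nonzero $\ell_w$ a homogeneous polynomial $F_w$ with

$$\ell_{w_1}\cdots\ell_{w_r}=\ell_wF_w\qquad\text{on }Z.$$

Pass to the normalization of the complex projective closure of $Z$. There the zero divisor of $\ell_w$ is bounded by that of the fixed product on the left, so only finitely many divisors occur. Two forms with the same divisor have a constant ratio. Since $Z$ spans $W$, there are only finitely many forms $\ell_w$ up to scalars.

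*3. An extreme form.* The forms $\ell_w$ are nonnegative on the spanning set $Z\cap B$. They therefore generate a pointed polyhedral cone. Choose $\ell_w\neq0$ on an extreme ray. For every $k$ we have $\ell_w=\sum_{|v|=k}\ell_{wv}$, so every $\ell_{wv}$ is a multiple of $\ell_w$. Thus $L_w$ has rank one on $W$, contradicting its injectivity. □

**Example 4.3 (the process of Löhr and Ay).** Example 3.6 of [Löhr and Ay, 2008] has hidden states $0,1$ and

$$T_0=\begin{pmatrix}1-2p&0\\p&p\end{pmatrix},\qquad T_1=\begin{pmatrix}p&p\\0&1-2p\end{pmatrix},\qquad0<p<\tfrac14 .$$

As computed there, the two updates of $y_t=b_t(0)$ are strictly increasing and map $(0,1)$ onto $(\frac12,1)$ and $(0,\frac12)$. Since $T_0T_1$ is strictly positive, $y_t\in(0,1)$ almost surely. The causal state determines $y_t$, which in turn determines the whole past.

Every symbol has conditional probability at most $1-2p$, so the causal state has no atoms. By Theorem 4.2, no recursive predictive memory has finitely many states. By Theorem 3.2, there is one with finite entropy. ◊

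### 4.3 Hidden Markov models versus observable operator models

Observable operator models [Jaeger, 2000] also express word probabilities by matrix products, but allow negative entries. Theorem 3.2 fails for them.

**Example 4.4 (no countable recursive memory).** We use the fact that a weak quantum measurement can be undone by a later outcome [Koashi and Ueda, 1999]. Let

$$K_1=\tfrac1{\sqrt{10}}\operatorname{diag}(2,1),\qquad K_2=\tfrac1{\sqrt{10}}\operatorname{diag}(1,2),$$

and let $K_3,K_4$ be their conjugates under rotation by $\pi/4$. These matrices are symmetric and satisfy $\sum_xK_x^2=I$.

For a real positive semidefinite $2\times2$ matrix $\varrho$ of trace one, put

$$P_\varrho(w)=\operatorname{tr}(K_w^\top\varrho K_w).$$

The one-symbol probabilities determine $\varrho$. The law $P_{I/2}$ is stationary and has an observable operator model of dimension three. Its conditional laws given finite pasts have the form $P_\varrho$, and by compactness so do its causal states. Every symbol has conditional probability at least $\frac1{10}$.

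Since $K_1K_2=K_3K_4=I/5$, each word $w$ has an inverse word $\bar w$ with $P_\varrho^{\,w\bar w}=P_\varrho$ for all $\varrho$.

Suppose that there is a recursive predictive memory with countably many states. Put $\mu_k=\mathbb E[\mathsf{mem}(X_{\le k})\mid X_{[1,k]}]$. Stationarity, martingale convergence and countability give

$$\mathbb E\,\|\mathsf{mem}(X_{\le k})-\mu_k\|_1\longrightarrow0 .$$

With $w=X_{[1,k]}$, equation (2) gives $\mathfrak c_0=\mathsf{mem}(X_{\le k})U_{\bar w}G$. Hence $\mathfrak c_0$ is the limit in mean total variation of $\mu_kU_{\bar w}G$. It is therefore almost surely a function of the future.

It follows that disjoint events determined by $\mathfrak c_0$ give mutually singular conditional laws of the future. These laws lie in a three-dimensional space, so $\mathfrak c_0$ almost surely takes one of at most three values. The set of its atoms is invariant under conditioning on any symbol.

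Conditioning on symbol $1$ multiplies $\varrho_{11}/\varrho_{22}$ by four. A finite orbit thus forces $\varrho$ to be the projection onto a coordinate axis. Symbol $3$ likewise forces it to be the projection onto a diagonal, which is a contradiction. ◊

## 5 Conclusions

For finite HMMs, the advantage of predictive over sufficient memories survives the requirement that the past be discarded. Even when the causal states form a continuum, an exact sample of the future can be produced at any time from a recursive memory of finite entropy. Randomization is indispensable here, because deterministic predictive memories are sufficient [Löhr and Ay, 2008, Proposition A.6].

The requirement does have a price. Infinitely many states may be needed, and for $\delta$-positive models the worst-case entropy rises from at most $\ln n$ to order $n\ln(1/\delta)$. We have not determined the best constant in this bound, nor which observable operator models satisfy $C_{\mathrm{rec}}<\infty$.

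## A Appendix: The entropy needed to follow sums of signs

The following is an entropy version, for several simultaneous sums, of the streaming lower bound of [Braverman et al., 2020].

**Lemma A.1 (following sums).** *Let $N=2^J$ with $J\ge2$. Let $Z_1,\dots,Z_N$ be independent and uniform on $\{\pm1\}^d$, and independent of $M_0$. Let $M_t$ be obtained from $(M_{t-1},Z_t)$ by a Markov kernel with countable range. Suppose that $c>0$ and that some function $f$ with values in $[-1,1]^d$ satisfies*

$$\mathbb E\Big\langle f(M_N),\sum_{s\le N/2}Z_s\Big\rangle\ge c\,d\sqrt N .$$

*Then $\sum_{t=1}^NH(M_t)\ge\frac14c^2dN(J-1)$.*

*Proof.* We may assume that the entropies are finite. Let $\mathcal G_t$ be generated by all variables up to time $t$, with $\mathcal G_t=\mathcal G_0$ for $t<0$. The martingale $F_t=\mathbb E[f(M_N)\mid\mathcal G_t]$ is a function of $M_t$ for $t\ge0$.

Fix $\ell\in\{1,2,4,\dots,N/4\}$. Orthogonality of martingale increments gives

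$$\sum_{t=1}^N\mathbb E|F_t-F_{t-2\ell}|^2\le2\ell d.\tag{12}$$

Let $\Sigma_t$ be the sum of $Z_s$ over the block $(t-2\ell,t-\ell]\cap[1,N/2]$, and put $\widehat\Sigma_t=\mathbb E[\Sigma_t\mid M_t,\mathcal G_{t-2\ell}]$. Each $s\le N/2$ lies in exactly $\ell$ blocks. Also, $\Sigma_t$ is $\mathcal G_t$-measurable, centered, and independent of $\mathcal G_{t-2\ell}$. Therefore

$$\ell cd\sqrt N\le\sum_t\mathbb E\langle f(M_N),\Sigma_t\rangle=\sum_t\mathbb E\langle F_t-F_{t-2\ell},\widehat\Sigma_t\rangle.\tag{13}$$

We have $\ln\mathbb Ee^{\langle a,\Sigma_t\rangle}\le\ell|a|^2/2$ for all $a\in\mathbb R^d$. By the variational formula for relative entropy, every law $\nu$ of the signs in the block satisfies $|\mathbb E_\nu\Sigma_t|^2\le2\ell\,D(\nu\,\|\,\text{uniform})$.

Apply this to their conditional law given $M_t$ and $\mathcal G_{t-2\ell}$. The mean relative entropy is their mutual information with $M_t$ given $\mathcal G_{t-2\ell}$. Since these signs are $\mathcal G_{t-\ell}$-measurable,

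$$\mathbb E|\widehat\Sigma_t|^2\le2\ell\,\big(H(M_t\mid\mathcal G_{t-2\ell})-H(M_t\mid\mathcal G_{t-\ell})\big).\tag{14}$$

Combining (12)–(14) by the Cauchy–Schwarz inequality, we get

$$\sum_{t=1}^N\big(H(M_t\mid\mathcal G_{t-2\ell})-H(M_t\mid\mathcal G_{t-\ell})\big)\ge\tfrac14c^2dN .$$

Sum over the $J-1$ values of $\ell$. For each $t$, the left side telescopes to at most $H(M_t)$. □
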